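# Topological Entropy and the Limits of Model Smoothing for Reparameterization Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reparameterization (RP) policy gradients can have variance exponential in the unroll length $h$. Zhang, Liu, Wang and Zhao (2023) bound this growth by Lipschitz constants and suppress it with spectral normalization, at some cost in model accuracy. We ask how much of the growth can be removed at arbitrarily small cost in prediction error. The answer is governed by the topological entropy $H$ of the closed loop. For every smooth deterministic system on a compact state space of any dimension, and every $\delta>0$, we construct models with arbitrarily small uniform one-step error whose RP gradient has second moment $O(\max\{1,\gamma e^{H+\delta}\}^{2h})$. Lipschitz constants do not enter this rate, which can be far below that of the exact simulator. For controllable invertible systems on surfaces, we prove a matching lower bound for all model architectures. For invertible systems on the two-torus, we also show that $e^H$ is the exact threshold for the Lipschitz bound that an arbitrarily accurate latent model can satisfy.

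## 1 Introduction

Model-based reparameterization policy gradient methods unroll a model of the environment for $h$ steps and differentiate the resulting return with respect to the policy. Long unrolls reduce the dependence on a learned critic. They also multiply many Jacobians, which can produce very large gradients and rough loss landscapes (Parmas et al., 2018; Metz et al., 2021).

Zhang et al. (2023) bound the gradient variance by a polynomial in $h$ times $(\tilde L_{\hat f}\tilde L_\pi)^{4h}$. Here $\tilde L_{\hat f}$ and $\tilde L_\pi$ are the Lipschitz constants of the model and the policy, rounded up to one if smaller. They propose Spectral Normalization (SN) to control these constants, and they observe that a smoothed proxy can outperform an exact differentiable simulator. They also note that smoothing may increase model error, but do not quantify this trade-off.

We study its accurate end: *among models whose predictions are arbitrarily accurate, how slowly can the RP gradient grow?* A small change in a map can be a large change in its derivative, so an accurate model need not inherit the growth of the true system. It is not clear in advance that it must inherit any growth.

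We show that, in every dimension, an arbitrarily small change to a smooth simulator brings the growth factor per step down to $\max\{1,\gamma e^{H}\}^2$ or below, up to an arbitrarily small loss. Here $\gamma$ is the discount factor and $H$ is the topological entropy of the closed loop. In particular, when $\gamma e^H<1$ there are arbitrarily accurate models whose variance is bounded in $h$, however large the Lipschitz constants are. Conversely, for invertible two-dimensional systems no accurate model improves on this rate, even with latent states, memory or randomness.

The upper bound uses a property special to second moments. The second moment of a Jacobian is a Dirichlet energy. By moving the input of a map slightly, we reduce this energy to the squared lengths of image curves plus the areas of image surfaces. Yomdin's theorem bounds the growth of lengths and areas by entropy.

## 2 Background

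**Reinforcement Learning.** The state space $\mathcal S\subset\mathbb R^D$ is a closed smooth manifold, and distances are Euclidean. The transition $f(s,a)$ and the policy $\pi_\theta(s)$ are deterministic, with actions in a Euclidean space and $\theta\in\Theta=[-1,1]^p$. The closed loop is
$$\phi_\theta(s)=f(s,\pi_\theta(s)).$$
Unrolls start from $s_0\sim\mu$, and $\gamma\in(0,1]$. Matrix norms are operator norms unless marked $F$ for Frobenius. The constants $C,c>0$ may change from line to line.

**Topological Entropy.** Let $\mathrm{sep}(n,\eta)$ be the largest number of length-$n$ orbits of a map $F$ such that any two are more than $\eta$ apart at some time. Then
$$h_{\rm top}(F)=\lim_{\eta\to0}\liminf_{n\to\infty}\frac1n\log\mathrm{sep}(n,\eta).$$
We write $H(\theta)=h_{\rm top}(\phi_\theta)$ and $\bar H=\sup_{\theta\in\Theta}H(\theta)$.

We call a compact set $K=\phi(K)$ a *saddle set* of $\phi$ if it has two properties.

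1. There are a continuous $D\phi$-invariant splitting $T_x\mathcal S=E^u_x\oplus E^s_x$ over $K$ with $\dim E^u_x=1$, continuous norms, and $\alpha\in(0,1)$ such that $D\phi$ expands $E^u$ by at least $1+\alpha$ and has norm at most $1-\alpha$ on $E^s$.
2. For every $\eta>0$, any two points of $K$ are joined by an $\eta$-pseudo-orbit in $K$, that is, a sequence with $\|y_{i+1}-\phi(y_i)\|\le\eta$.

We write $H_K=h_{\rm top}(\phi|_K)$ and use two classical theorems.

* **Yomdin (1987).** If $F$ is a $C^\infty$ self-map of a closed manifold and $Y$ is a compact smooth submanifold, then $\limsup_n\frac1n\log\mathrm{vol}(F^n|_Y)\le h_{\rm top}(F)$. Volume is counted with multiplicity.
* **Katok (1980; see Katok and Mendoza, 1995, §S.5).** If a smooth diffeomorphism of a closed surface has positive entropy, its entropy is the supremum of $H_K$ over its saddle sets. Entropy is lower semicontinuous on the space of smooth surface diffeomorphisms.

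## 3 RP Gradients through Accurate Models

To cover all architectures at once, we describe a model by the unrolls it produces.

**Definition 3.1 (Accurate Unroll).** An *$\epsilon$-accurate unroll* is a sequence of random Lipschitz maps $\hat s_i:\Theta\to\mathcal S$ with $\hat s_0\equiv s_0\sim\mu$ such that, almost surely,
$$\|\hat s_{i+1}(\theta)-\phi_\theta(\hat s_i(\theta))\|\le\epsilon\qquad\text{for all }i\text{ and }\theta .$$

Any Lipschitz model with $\|\hat f(s,a,\xi)-f(s,a)\|\le\epsilon$ generates such an unroll. So does any recurrent or latent model whose decoded transitions have error at most $\epsilon$. Sufficiently small bounded policy or transition noise is absorbed into $\epsilon$.

The single-sample RP estimator, called RP-DP by Zhang et al. (2023), is
$$\hat g_h(\theta)=\nabla_\theta\Big(\sum_{i=0}^{h-1}\gamma^i\,r\big(\hat s_i,\pi_\theta(\hat s_i)\big)+\gamma^h\,\hat Q\big(\hat s_h,\pi_\theta(\hat s_h)\big)\Big).$$
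The reward $r$ and the critic $\hat Q$ range over smooth $1$-Lipschitz functions. We define
$$M_h=\sup_{r,\hat Q}\int_\Theta\mathbb E\|\hat g_h(\theta)\|^2\,d\theta,\qquad 
\Gamma^*=\lim_{\epsilon\to0}\ \inf_{\epsilon\text{-accurate unrolls}}\ \limsup_{h\to\infty}\,(1+M_h)^{1/h}.$$
Thus $\Gamma^*$ is the growth factor that remains after the best possible smoothing.

The second moment bounds the variance. When the true gradient is bounded, it also has the same exponential growth as variance plus squared bias, both of which enter the convergence bound of Zhang et al. (2023).

Variance alone would be a misleading criterion. For $\phi_\theta(s)=2s+\theta$ on $\mathbb R/\mathbb Z$, a model can round $s_0$ to a fine dyadic grid. All rollouts then merge, so the variance stays bounded while the estimator can have size $(2\gamma)^h$.

## 4 Main Results

We first construct slowly growing models and then show when they are optimal. All proofs are in Appendix A.

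**Assumption 4.1 (Smooth Closed Loop).** The maps $f$ and $(\theta,s)\mapsto\pi_\theta(s)$ are $C^\infty$, for $\theta$ in a neighborhood of $\Theta$.

**Proposition 4.2 (Entropy Upper Bound).** Under Assumption 4.1, the following hold for all $\epsilon,\delta>0$, with $C$ independent of $h$, $r$ and $\hat Q$.

(a) For each $\theta$ there is a smooth stochastic model $\hat f_i(s,a,\xi)$, periodic in the step index $i$, such that $\|\hat f_i(s,a,\xi)-f(s,a)\|\le\epsilon$ for all arguments and
$$\mathbb E\|\hat g_h(\theta)\|^2\le C\max\{1,\gamma e^{H(\theta)+\delta}\}^{2h}\qquad\text{for all }h.$$

(b) There is one $\epsilon$-accurate unroll for which this bound holds at every $\theta\in\Theta$, with $\bar H$ in place of $H(\theta)$.

(c) If the construction may depend on $h$, any error sequence $\epsilon_h=e^{-o(h)}$ is attainable. The bounds in (a) and (b) then hold with $\delta=0$ and with $e^{o(h)}$ in place of $C$.

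The model in (a) runs the true simulator and, once every $n$ steps, replaces the state $s$ by $\psi(s+\xi)$, projected back to $\mathcal S$. Here $\xi$ is a small uniform noise and $\psi$ is a fixed map uniformly close to the identity. The map $\psi$ depends on the current policy, as does a model that is refitted at each iteration. The unroll in (b) perturbs the pair $(\theta,s)$ in the same way.

The lower bound requires that the policy can influence the state.

**Assumption 4.3 (Coverage and Controllability).** The distribution $\mu$ has full support. For every $(\theta,s)$ there is an $m\ge1$ such that $\partial_\theta\phi^m_\theta(s)$ maps onto the tangent space.

The second condition holds with $m=1$ if $\partial_af$ is onto and the policy has a trainable output bias. Larger $m$ allows underactuated systems.

**Proposition 4.4 (Entropy Lower Bound).** Suppose Assumptions 4.1 and 4.3 hold. Let $K$ be a saddle set of $\phi_{\theta_0}$, with $\theta_0$ in the interior of $\Theta$. For every $\delta>0$ there are $\epsilon,c,h_0>0$ such that every $\epsilon$-accurate unroll satisfies, for all $h\ge h_0$,
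$$\int_\Theta\mathbb E\|\partial_\theta\hat s_h\|\,d\theta\ge c\,e^{(H_K-\delta)h},\qquad M_h\ge c\,(\gamma e^{H_K-\delta})^{2h}.$$

The constants do not depend on the unroll, so choosing a new model for each $h$ does not help. The first inequality concerns a first moment, so importance sampling of rollouts does not help either. Together, the two propositions determine the optimal rate.

**Corollary 4.5 (Optimal Growth Rate).** Under Assumption 4.1,
$$\Gamma^*\le\max\{1,\gamma e^{\bar H}\}^2 .$$
Under Assumption 4.3, equality holds whenever $\bar H$ is the supremum of $H_K$ over saddle sets at interior parameters. It also holds whenever $\mathcal S$ is a surface and every $\phi_\theta$ is a diffeomorphism.

**Remark 4.6.** The lower bound is not caused by a special reward. Fix the unroll, $r$ and $\hat Q$, and replace $r$ by $r+\langle w,s\rangle$. This adds $\sum_{i<h}\gamma^iw^\top\partial_\theta\hat s_i$ to the estimator. Suppose $\gamma e^{H_K-\delta}>1$. The vectors $w$ that give a growth factor below $(\gamma e^{H_K-\delta})^2$ form an affine subspace, possibly empty. Taking differences in $w$ and in $h$, Proposition 4.4 shows that this subspace is not all of $\mathbb R^D$.

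**The Threshold for Spectral Normalization.** SN controls a Lipschitz constant, which is a stronger requirement than controlling a second moment. Its cost depends on the coordinates, so we let the model choose them.

A *latent model with bound $\hat L$* for a closed loop $\phi$ consists of a Lipschitz encoder $\mathcal E:\mathcal S\to\mathbb R^q$, an $\hat L$-Lipschitz map $\mathcal G:\mathbb R^q\to\mathbb R^q$, and a linear decoder $\mathcal D$. It is *$\epsilon$-accurate* if, for every $s$, the sequence $\mathcal D\mathcal G^i\mathcal E(s)$ is an $\epsilon$-pseudo-orbit of $\phi$ in $\mathcal S$ starting at $s$.

**Proposition 4.7 (Normalization Threshold).** Let $\phi$ be a $C^\infty$ diffeomorphism of $\mathbb T^2$ with entropy $H$.

(a) If $\hat L>e^H$, there is an $\epsilon$-accurate latent model with bound $\hat L$ for every $\epsilon>0$.

(b) If $1\le\hat L<e^H$, there is an $\epsilon>0$ such that no latent model with bound $\hat L$, of any dimension $q$, is $\epsilon$-accurate.

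## 5 Related Work

**Exploding RP Gradients.** Parmas et al. (2018) and Metz et al. (2021) connect exploding gradients with chaos. Wang et al. (2023) relate the roughness of policy objectives to Lyapunov exponents, and Mikhaeil et al. (2022) show that chaotic recurrent networks have exploding gradients. These results, the bound of Zhang et al. (2023), and the recent bounds of Zhang and Zou (2026) concern the Jacobians of a given system or model. We optimize over all accurate models, and we know of no earlier bound of this kind in terms of entropy.

Ma et al. (2024) obtain polynomial gradient bounds for action-conditioned sequence models. Under the hypotheses of Proposition 4.4, such bounds are incompatible with uniform accuracy over long unrolls. Estimators with likelihood-ratio terms (Parmas et al., 2018; Ni, 2025), or that average tangent vectors across trajectories (Assaraf et al., 2015), lie outside our class.

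**Entropy and Derivative Growth.** The closest precedent is one-dimensional. Piecewise monotone interval maps of positive entropy are semiconjugate to maps of slope $\pm e^H$ (Parry, 1966; Milnor and Thurston, 1988). Bobok and Roth (2019) study the least Lipschitz constant in the conjugacy class of an interval map.

In higher dimensions, Yomdin (1987) and Kozlovski (1998) relate entropy to first moments of Jacobians. Klapper and Young (1995) bound fast dynamo growth by entropy, in a setting where diffusion averages the tangent vectors. The second moment of unaveraged tangent vectors satisfies no such bound for the exact system, as Section 6 shows. Proposition 4.2 recovers the bound after an arbitrarily small change of the dynamics.

**Geometric Tools.** Exchanging energy for area by a conformal change of variables is classical in the Plateau problem (Morrey, 1948). Attaching a collar to the boundary is also a known device there (Creutz, 2022). Reducing a Dirichlet energy to a two-skeleton follows White (1986). Our lower bound uses covering relations (Zgliczyński and Gidea, 2004).

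## 6 Examples

**Gain over the Exact Simulator.** Let $\varphi$ be a smooth circle diffeomorphism with a repelling fixed point of multiplier $\lambda>1$. Put $\phi_\theta(s)=\theta+\varphi(s-\theta)$ and let $\mu$ be uniform. Then $\partial_\theta s_h=1-(\varphi^h)'(s_0-\theta)$.

The map $\varphi^h$ stretches an interval of length $O(\lambda^{-h})$ to a fixed length, so Cauchy–Schwarz gives $\int|(\varphi^h)'|^2\ge c\lambda^h$. The exact simulator therefore has growth factor at least $\gamma^2\lambda$, which can be arbitrarily large. Circle diffeomorphisms have zero entropy. For every $\gamma<1$, Proposition 4.2 thus gives arbitrarily accurate models whose variance is bounded in $h$.

**Higher Dimensions.** Let $\phi_\theta(s)=As+\theta$ on $\mathbb T^d$, with uniform $\mu$. For $A=\mathrm{diag}(2,0,\dots,0)$, an invariant circle is a saddle set with $H_K=\bar H=\log 2$. Hence the bound in Corollary 4.5 is attained in every dimension. It is not always attained. For $A=2I$, $d\ge2$ and $\gamma=1$, the exact simulator has growth factor $4$, while $e^{2\bar H}=4^d$.

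**Necessity of Smoothness.** The classical map $\varphi(w)=2w^2/|w|$ on the Riemann sphere is Lipschitz. Its entropy is zero, since only $0$ and $\infty$ are nonwandering. Put $\phi_\theta(s)=\theta+\varphi(s-\theta)$ for $\theta\in[-1,1]^2\subset\mathbb C$, and let $|s_0|\le1/2$.

Let $\Delta=\{|\theta-s_0|\le1/4\}$ and $V=\{|w|\ge1/4\}\cup\{\infty\}$. For small $\epsilon$, each $\hat w_i=\hat s_i-\theta$ is a map of pairs $(\Delta,\partial\Delta)\to(\mathbb S^2,V)$, and $\hat w_{i+1}$ is homotopic to $\varphi\circ\hat w_i$ through such maps. So $\hat w_h$ has degree $2^h$, and its area and energy are at least $c2^h$. Thus $\Gamma^*\ge2\gamma^2$ although $\bar H=0$. Lipschitz continuity cannot replace Assumption 4.1.

## 7 Conclusion & Future Work

For smooth systems, any growth of the RP gradient beyond the entropy rate can be removed with arbitrarily small prediction error. For controllable invertible systems on surfaces, the remaining growth cannot be removed.

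These results concern exponential rates under uniform one-step accuracy. The constants may be large, and we give no efficient procedure for learning the models. Small prediction error also does not imply small gradient bias. Open problems include the optimal rate at a fixed noise level and an exact formula for $\Gamma^*$ when there are several expanding directions.

## A Proofs

### A.1 Proof of Proposition 4.2

For a $C^1$ map $\Phi$ from a set $U\subset\mathbb R^k$ to a Euclidean space, define
$$a(\Phi)=\int_U\sum_j\|\partial_j\Phi\|,\qquad b(\Phi)=\int_U\sum_{j<l}\|\partial_j\Phi\wedge\partial_l\Phi\| .$$
These quantities integrate the lengths of the images of coordinate lines and the areas of the images of coordinate planes.

*Proof.* Let $\mathcal T$ be a compact tubular neighborhood of $\mathcal S$, with smooth nearest-point projection $\Pi$. On $\Theta\times\mathcal T$ put $\Phi_i(\theta,y)=\phi^i_\theta(\Pi y)$. Fix $L\ge1$ such that $\|D\Phi_i\|\le L^n$ whenever $n\ge1$ and $0\le i\le n$.

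For (a), we fix $\theta$ and regard $\Phi_n$ as a map on $\mathcal T$. We set $k=D$ and $H=H(\theta)$. For (b), we regard $\Phi_n$ as a map on $\Theta\times\mathcal T$, and set $k=p+D$ and $H=\bar H$.

**Step 1: Bound lengths and areas by entropy.** Let $F$ be a smooth self-map of a closed manifold. Apply Yomdin's theorem to $\mathrm{id}\times F$ and the diagonal. This gives
$$\int\prod_j\big(1+\sigma_j(DF^n)^2\big)^{1/2}\le e^{n\,h_{\rm top}(F)+o(n)},$$
where $\sigma_j$ are the singular values. The integrand dominates both $\|DF^n\|$ and $\|\wedge^2DF^n\|$.

For (a), take $F=\phi_\theta$. The projection $\Pi$ has bounded derivative and pushes Lebesgue measure on $\mathcal T$ to a bounded density on $\mathcal S$. Therefore
$$a(\Phi_n)+b(\Phi_n)\le e^{nH+o(n)}.\tag{A.1}$$

For (b), take $F(\vartheta,s)=(\vartheta,\phi_{\sin\vartheta}(s))$ on $(\mathbb R/2\pi\mathbb Z)^p\times\mathcal S$, with the sine applied coordinatewise. Each ergodic measure of $F$ lives on one fiber, so $h_{\rm top}(F)=\bar H$ by the variational principle. We have
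$$\partial_{\vartheta_j}=\cos\vartheta_j\,\partial_{\theta_j},\qquad d\theta=\prod_j|\cos\vartheta_j|\,d\vartheta .$$
Each term of $a$ and $b$ differentiates in each variable at most once. Its integral in $\theta$ is therefore at most the corresponding integral in $\vartheta$, and (A.1) follows again.

**Step 2: Construct the random perturbation.** Let $\rho>0$ be small. Put $X=\mathcal S$ for (a) and $X=(1-3\rho)\Theta\times\mathcal S$ for (b). Apply Lemma A.1 below to the map
$$x\mapsto(\Phi_n(x),L^{-n}x).$$
Since $\|D\Phi_n\|\le L^n$, the second component increases each term in the integrands of $a$ and $b$ by at most $3$. We obtain a random smooth map $\mathcal N(x)=\psi(x+\xi)$ such that, for every $x\in X$,
$$\|\mathcal N(x)-x\|_\infty\le2\rho,\qquad \mathbb E\|D(\Phi_n\circ\mathcal N)(x)\|^2\le B,\qquad \mathbb E\|D\mathcal N(x)\|^2\le L^{2n}B .\tag{A.2}$$
Here
$$B=C\rho^{-2k}\big(1+a(\Phi_n)^2+b(\Phi_n)\big)\ge1,$$
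and $C$ is independent of $n$ and $\rho$. By (A.1),
$$\log(4B)\le2nH+o(n)+2k\log(1/\rho),\tag{A.3}$$
where the $o(n)$ term does not depend on $\rho$. Let $\mathcal N_0,\mathcal N_1,\dots$ be independent copies of $\mathcal N$, independent of $s_0$.

**Step 3: Define the models.** For (a), put $\hat f_{jn}=\Pi\circ\mathcal N_j\circ f$, and put $\hat f_i=f$ when $n\nmid i$. The prediction error is at most $C\rho$ everywhere.

Let $z_j=\phi_\theta(\hat s_{jn})$, and let $u_j=\mathbb E\|\partial_\theta z_j\|^2$, with the model held fixed during differentiation. Then $z_{j+1}=\Phi_n(\theta,\mathcal N_jz_j)$. The chain rule, independence and (A.2) give
$$u_{j+1}\le2Bu_j+2L^{2n},\qquad u_0\le L^{2n}.$$
Hence $u_j\le L^{2n}(4B)^j$. For $0\le i<n$ we have $\hat s_{jn+1+i}=\Phi_i(\theta,\mathcal N_jz_j)$. The derivative of this state has second moment at most $2L^{4n}Bu_j+2L^{2n}$.

For (b), define
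$$\hat s_{jn+i}=\Phi_i\big(\mathcal N_j((1-3\rho)\theta,\hat s_{jn})\big),\qquad1\le i\le n .$$
Each block starts from a state within $C\rho$ of $\hat s_{jn}$ and uses a parameter in $\Theta$ within $C\rho$ of $\theta$. The unroll is therefore $C\rho$-accurate.

Now let $u_j=\mathbb E\|\partial_\theta\hat s_{jn}\|^2$. By (A.2), $u_{j+1}\le B(1+u_j)$, and $u_0=0$. Hence $1+u_j\le(2B)^j$. Within the following block, the second moment of the derivative is at most $L^{4n}B(1+u_j)$.

In both cases, we conclude that for all $i$,
$$\mathbb E\|\partial_\theta\hat s_i\|^2\le L^{6n}(4B)^{1+i/n}.\tag{A.4}$$

**Step 4: Bound the estimator.** By the chain rule and Minkowski's inequality,
$$\big(\mathbb E\|\hat g_h\|^2\big)^{1/2}\le C\sum_{i=0}^h\gamma^i\Big(1+\big(\mathbb E\|\partial_\theta\hat s_i\|^2\big)^{1/2}\Big).\tag{A.5}$$
We may assume $\epsilon\le1$. Take $\rho=c\epsilon$ with $c$ small enough to make the error at most $\epsilon$. By (A.3), we can choose $n$ with $(4B)^{1/(2n)}\le e^{H+\delta/2}$. The right side of (A.5) is then at most
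$$C\max\{1,\gamma e^{H+\delta}\}^h\sum_{i\ge0}e^{-\delta i/2}.$$
This proves (a) and (b).

For (c), take $n=\lceil\sqrt{h\log(e/\epsilon_h)}\rceil$. Then $n\to\infty$, $n=o(h)$ and $\log(1/\epsilon_h)=o(n)$. By (A.3), the right side of (A.4) is at most $e^{2Hi+o(h)}$, uniformly for $i\le h$. Substituting into (A.5) completes the proof. ∎

**Lemma A.1 (Energy from Length and Area).** Let $X\subset\mathbb R^k$ be compact, with $k\ge2$, and let $0<\rho\le1$. Write $X_t=X+[-t,t]^k$, and let $\Phi$ be $C^1$ near $U=X_{3\rho}$. There is a smooth map $\psi$, defined near $X_\rho$, with $\|\psi(x)-x\|_\infty\le\rho$ and
$$\sup_{x\in X}\mathbb E\|D(\Phi\circ\psi)(x+\xi)\|_F^2\le C_k\,\rho^{-2k}\big(|U|+a(\Phi)^2+b(\Phi)\big),$$
where $\xi$ is uniform on $[-\rho,\rho]^k$.

*Proof.* Take a cubical grid of mesh $\rho$ and keep the closed cubes that meet $X_{2\rho}$. They lie in $U$, so there are at most $|U|\rho^{-k}$ of them. For an edge $e$ and a two-dimensional face $Q$, let $\ell_e$ and $A_Q$ be the length and area of their images under $\Phi$, with multiplicity.

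If the grid is translated uniformly at random, Fubini's theorem gives
$$\mathbb E\sum_e\ell_e\le\rho^{1-k}a(\Phi),\qquad \mathbb E\sum_QA_Q\le\rho^{2-k}b(\Phi).$$
By Markov's inequality, we can fix a translation for which both sums are at most three times these bounds.

We construct a Lipschitz map $\psi$ that sends every cell into itself, by induction on the dimension of the cell. Rescale the cells to unit size. By the energy of a cell we mean the integral of $\|D(\Phi\circ\psi)\|_F^2$ over it, using tangential derivatives.

*Edges.* Identify $e$ with $[0,1]$ and let $\psi$ be the inverse of
$$t\mapsto\frac1{\ell_e+1}\int_0^t\big(1+\|\Phi'\|\big).$$
This is a $C^1$ diffeomorphism that fixes the endpoints, and $\|(\Phi\circ\psi)'\|\le\ell_e+1$.

*Squares.* Lemma A.2 below extends $\psi$ to each square $Q$ with energy at most $C(A_Q+1+\sum_{e\subset Q}\ell_e^2)$.

*Cells of dimension $j\ge3$.* Center the cell at the origin. Write its points as $tz$, with $z$ on the boundary and $0\le t\le1$. For $0<\tau<1$, define
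$$\psi(tz)=\min\{t/\tau,1\}\,\psi(z).$$
This map is Lipschitz and takes values in the cell. The energy on $\{t\ge\tau\}$ is at most $C_j\int_\tau^1t^{j-3}dt\le C_j$ times the boundary energy. The energy on $\{t<\tau\}$ is $O(\tau^{j-2})$, with a constant that depends on $\Phi$ and the boundary map. Choose $\tau$ to make this part at most one.

Each cell belongs to at most $C_k$ cubes. Undoing the rescaling multiplies $k$-dimensional energies by $\rho^{k-2}$. Summing over the cubes, we obtain
$$\int_{X_{2\rho}}\|D(\Phi\circ\psi)\|_F^2\le C_k\rho^{k-2}\big(\rho^{2-k}b(\Phi)+\rho^{2-2k}a(\Phi)^2+\rho^{-k}|U|\big).$$
The right side is at most $C_k\rho^{-k}(|U|+a(\Phi)^2+b(\Phi))$.

Next, mollify $\psi-\mathrm{id}$. This preserves the bound $\|\psi-\mathrm{id}\|_\infty\le\rho$. The mollified maps converge uniformly, and their derivatives converge boundedly almost everywhere. Their energies on $X_\rho$ therefore converge, so we may take $\psi$ smooth at the cost of increasing $C_k$.

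Finally, for $x\in X$, the point $x+\xi$ lies in $X_\rho$ and has density at most $\rho^{-k}$. This gives the stated bound. ∎

**Lemma A.2 (Filling a Square).** Let $\Phi$ be $C^1$ near the unit square $Q$, and put $A=\int_Q\|\partial_1\Phi\wedge\partial_2\Phi\|$. Let $\beta:\partial Q\to\partial Q$ fix the vertices and restrict to a $C^1$ diffeomorphism of each edge. Suppose $\|(\Phi\circ\beta)'\|\le\ell$, where $\ell\ge1$. Then $\beta$ has a Lipschitz extension $\psi:Q\to Q$ with
$$\int_Q\|D(\Phi\circ\psi)\|_F^2\le C(A+\ell^2),$$
where $C$ is an absolute constant.

*Proof.* Center $Q$ at the origin and identify the domain of $\beta$ radially with the unit circle. Define $v:\mathbb C\to Q$ by
$$v(z)=\min\{2|z|,1\}\,\beta(z/|z|),\qquad v(0)=0.$$
This map is Lipschitz, and it is $C^1$ off four rays and one circle. It maps the disc $\{|z|\le1/2\}$ bijectively onto $Q$. Put $G=D(\Phi\circ v)^\top D(\Phi\circ v)$. Then
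$$\int_{|z|\le1/2}\sqrt{\det G}=A,\qquad G\preceq C\ell^2I\quad\text{a.e. on }\{|z|>1/2\}.$$

We first majorize $G$ by a smooth metric. Replace $G$ by $C\ell^2I$ on $\{|z|>1/2\}$. The resulting field is bounded, and it is continuous off a compact null set. On a neighborhood of that set of arbitrarily small measure, interpolate it with a large constant multiple of $I$ to obtain a continuous majorant. Then add a small multiple of $I$ and mollify at a sufficiently small scale. This gives a smooth Riemannian metric $g\succeq G$ a.e., equal to a constant multiple of $I$ on $\{|z|\ge3/4\}$, with
$$\mathrm{area}_g\{|z|\le5\}\le A+C\ell^2.\tag{A.6}$$

The Beltrami coefficient of $g$ is smooth and compactly supported in the unit disc, and its supremum norm is less than one. The principal solution $W$ of the Beltrami equation is therefore a smooth diffeomorphism of $\mathbb C$ (Astala et al., 2009, §5.2). It is conformal from $g$ to the Euclidean metric, and
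$$W(z)=z+\sum_{m\ge1}c_mz^{-m}\qquad\text{for }|z|>1 .$$

The area theorem for univalent functions gives $|c_m|\le1$. Hence $|W(z)-z|\le1$ for $|z|\ge2$, and consequently $W\{|z|\le2\}\subset\{|w|\le3\}$. On $\{|w|>3\}$, the inverse $Z=W^{-1}$ is thus holomorphic and satisfies $|Z(w)-w|\le1$. Cauchy's estimate gives $|Z'(w)-1|\le1$ for $|w|\ge4$.

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $\{|w|\le4\}$ and zero on $\{|w|\ge5\}$. On the disc $\{|w|\le5\}$, put
$$Y(w)=w+\chi(w)(Z(w)-w),\qquad u=v\circ Y .$$
The map $u$ is Lipschitz, takes values in $Q$, and equals $\beta(w/5)$ on the boundary.

On $\{|w|\le4\}$, conformality gives
$$\|D(\Phi\circ u)\|_F^2=\mathrm{tr}(Z^*G)\le\mathrm{tr}(Z^*g)=2\sqrt{\det Z^*g}\qquad\text{a.e.}$$
Since $Z\{|w|\le4\}\subset\{|z|\le5\}$, (A.6) bounds the energy there by $2A+C\ell^2$.

On $\{4\le|w|\le5\}$ we have $\|DY\|\le C$ and $|Y|\ge3$. The map $\Phi\circ v$ is locally $C\ell$-Lipschitz on $\{|z|\ge3\}$, so the energy on this annulus is at most $C\ell^2$. Composing $u$ with the radial bi-Lipschitz map from $Q$ onto the disc completes the proof. ∎

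### A.2 Proof of Proposition 4.4

Write $\phi=\phi_{\theta_0}$. For $x\in K$, represent nearby points as $\exp_x(v^u+v^s)$, with $v^u\in E_x^u$ and $v^s\in E_x^s$. We regard $v^u$ as a signed real number, using either orientation of $E^u_x$. For small $\eta>0$, let $R_x$ be the box $\{|v^u|\le\eta,\ |v^s|\le\eta\}$.

A continuous curve *crosses* $R_x$ on an interval if it stays in $R_x$ on that interval and its unstable coordinate takes the two values $\pm\eta$ at the endpoints.

*Proof.* Let $\kappa$ be the constant in Lemma A.3 below. We show that varying $\theta$ produces one crossing. The lemma then supplies exponentially many.

**Step 1: Find an expanding parameter direction.** For a unit vector $e\in\mathbb R^p$ and $x\in K$, put $w_m(x)=\partial_e\phi_\theta^m(x)|_{\theta_0}$. The chain rule gives
$$w_{m+1}(x)=D\phi^m(\phi x)\,w_1(x)+w_m(\phi x).\tag{A.7}$$
Summing a geometric series shows that $|w_m^s(x)|\le C_0$ for all $m$ and $x$.

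If $w_1^u$ vanished for all $x$ and $e$, then so would every $w_m^u$, contrary to Assumption 4.3. Choose $x$ and $e$ with $w_1^u(x)\ne0$. The first term on the right of (A.7) then has unbounded unstable component. Hence $\sup_{m,\,x\in K}|w_m^u(x)|=\infty$.

Let $C_1$ be a Lipschitz constant of $\phi_\theta$ in $\theta$. Fix $x\in K$ and $m$ such that $w=w_m(x)$ satisfies
$$|w^u|>\max\{8C_0,\ 8C_1/\kappa\}.$$

**Step 2: Produce the first crossing.** Put $\tau=2\eta/|w^u|$. In the chart at $\phi^m(x)$, the curve $t\mapsto\phi^m_{\theta_0+te}(x)$, $|t|\le\tau$, has coordinates $tw+O(t^2)$. For small $\eta$, its stable coordinate has norm less than $\eta/2$, and its unstable coordinate runs from below $-3\eta/2$ to above $3\eta/2$.

Fix such an $\eta$, small enough that Lemma A.3 applies and that the parameter segment lies in the interior of $\Theta$. Every $\epsilon$-accurate unroll satisfies $\|\hat s_m(\theta)-\phi^m_\theta(s_0)\|\le C_m\epsilon$. By continuity, there are neighborhoods $O$ of $x$ and $O'$ of $\theta_0$, and a number $\epsilon\le\kappa\eta/2$, with the following property. Whenever $s_0\in O$ and $\theta\in O'$, the first of the curves
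$$\sigma_j(t)=\hat s_{m+j}(\theta+te),\qquad|t|\le\tau,\quad j\ge0,$$
crosses $R_{\phi^m(x)}$ on a subinterval.

Since $C_1\tau\le\kappa\eta/4$, we may shrink $O'$ so that $\|\phi_{\theta+te}-\phi\|_\infty\le\kappa\eta/2$. Therefore $\|\sigma_{j+1}-\phi\circ\sigma_j\|\le\kappa\eta$ for all $j$.

**Step 3: Integrate.** By Lemma A.3, for $s_0\in O$, $\theta\in O'$ and $h\ge m+j_0$,
$$\int_{-\tau}^{\tau}\|\partial_e\hat s_h(\theta+te)\|\,dt\ge e^{(H_K-\delta)(h-m)}.$$
Integrate over $\theta\in O'$ and take expectations. Since $\mu(O)>0$, this proves the first inequality.

For the second, take $r=0$ and let $\hat Q$ range over the $D$ coordinate functions of the state. Then
$$M_h\ge\frac{\gamma^{2h}}D\int_\Theta\mathbb E\|\partial_\theta\hat s_h\|_F^2\,d\theta .$$
Cauchy–Schwarz completes the proof. ∎

**Lemma A.3 (Growth of Perturbed Curves).** Let $K$ be a saddle set of a smooth map $\phi$. There is a $\kappa>0$ such that, for every $\delta>0$, every sufficiently small $\eta$ and every $x\in K$, there is a $j_0$ with the following property. If $\sigma_0,\sigma_1,\dots$ are continuous curves on a common interval, $\sigma_0$ crosses $R_x$ on a subinterval, and $\|\sigma_{j+1}-\phi\circ\sigma_j\|\le\kappa\eta$ for all $j$, then
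$$\mathrm{length}(\sigma_j)\ge e^{(H_K-\delta)j}\qquad\text{for all }j\ge j_0 .$$

*Proof.* Let $y,y'\in K$ satisfy $\|y'-\phi(y)\|\le\kappa\eta$, and suppose $\sigma_i$ crosses $R_y$ on an interval $I$. In the charts at $y$ and $\phi(y)$, the map $\phi$ equals $D\phi(y)+O(\eta^2)$ on $R_y$.

Now replace $\phi\circ\sigma_i$ by $\sigma_{i+1}$, and replace the chart at $\phi(y)$ by the compatibly oriented chart at $y'$. This changes the unstable coordinate and the norm of the stable coordinate by at most $C\kappa\eta+o(\eta)$. The estimate is uniform because $K$ is compact and the splitting and norms are continuous.

Choose $\kappa$ with $C\kappa\le\alpha/2$. For small $\eta$, the stable coordinate of $\sigma_{i+1}$ has norm less than $\eta$ throughout $I$. At the endpoints of $I$, its unstable coordinates have opposite signs and magnitude greater than $\eta$. Thus $\sigma_{i+1}$ crosses $R_{y'}$ on a subinterval of $I$.

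By induction, every $\kappa\eta$-pseudo-orbit $x=y_0,\dots,y_j$ in $K$ yields nested intervals $I_0\supset\dots\supset I_j$ such that $\sigma_i$ crosses $R_{y_i}$ on $I_i$. For a constant $C_2$ independent of $\eta$, each box has diameter at most $C_2\eta$ and each crossing has length at least $\eta/C_2$. If two pseudo-orbits are more than $2C_2\eta$ apart at some time, their boxes at that time are disjoint, and so are their final intervals. Therefore
$$\mathrm{length}(\sigma_j)\ge N_j\,\eta/C_2,$$
where $N_j$ is the largest number of such pairwise separated pseudo-orbits.

It remains to bound $N_j$. Cover $K$ by finitely many balls of radius $\kappa\eta/2$ with centers in $K$, and let $P$ be their number. Join $x$ to each center by a $\kappa\eta/2$-pseudo-orbit with between $1$ and $j_1$ steps. Its last point can be replaced by any point of $K$ in the corresponding ball, and then continued along the true orbit. The result is a $\kappa\eta$-pseudo-orbit.

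Some ball contains at least a fraction $1/P$ of the initial points of any separated family of orbits in $K$. Hence
$$N_j\ge P^{-1}\,\mathrm{sep}_K(j-j_1,2C_2\eta),$$
where $\mathrm{sep}_K$ counts orbits of $\phi|_K$. For small $\eta$ and large $j$, this is at least $e^{(H_K-\delta/2)j}$. Increasing $j_0$ absorbs the factor $\eta/C_2$. ∎

### A.3 Proof of Corollary 4.5

*Proof.* Proposition 4.2(b) gives the upper bound on letting $\delta\to0$. Proposition 4.4 gives $\Gamma^*\ge(\gamma e^{H_K})^2$ for every saddle set at an interior parameter, and $\Gamma^*\ge1$ by definition. This proves the first case of equality.

Now suppose the closed loops are surface diffeomorphisms. If $\bar H=0$, the upper bound equals one and there is nothing more to prove. Otherwise, lower semicontinuity shows that $\bar H$ is the supremum of $H(\theta)$ over interior parameters. By Katok's theorem, it is then the supremum of $H_K$ over their saddle sets. ∎

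### A.4 Proof of Proposition 4.7

*Proof.* For (b), Katok's theorem gives a saddle set $K$ and a $\delta>0$ with $e^{H_K-\delta}>\hat L$. Take $\eta$ as in Lemma A.3 and put $\epsilon=\kappa\eta$. Let $\sigma_0$ be a smooth curve crossing one of the boxes. For an $\epsilon$-accurate latent model, the curves $\sigma_j=\mathcal D\mathcal G^j\mathcal E\sigma_0$ satisfy the hypotheses of the lemma. Their lengths are $O(\hat L^j)$, which is a contradiction.

For (a), fix $\lambda$ with $e^H<\lambda<\hat L$.

**Step 1: Construct a periodic model.** Divide the flat torus into squares of small side $\rho$. By Yomdin's theorem, the $\phi^n$-images of the finitely many edges have length at most $\ell_n=e^{nH+o(n)}$.

Lift to $\mathbb R^2$. The image $\Omega=\phi^n(Q)$ of each square is a closed Jordan domain with piecewise smooth boundary. With its intrinsic metric, such a domain is a CAT(0) space (Bishop, 2008). Parametrize the image of each edge at constant speed. This defines boundary maps $\beta:\partial Q\to\partial\Omega$ that agree on shared edges.

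Center $Q$ at the origin and fix $o\in\partial\Omega$. For $z\in\partial Q$ and $t\in[0,1]$, let $\Psi(tz)$ be the point at fraction $t$ along the geodesic in $\Omega$ from $o$ to $\beta(z)$. The CAT(0) inequality and the bound on the perimeter give
$$d_\Omega(\Psi(tz),\Psi(tz'))\le t\,d_\Omega(\beta(z),\beta(z')),\qquad d_\Omega(\Psi(tz),\Psi(t'z))\le4\ell_n|t-t'| .$$
The intrinsic metric dominates the Euclidean one. Hence these maps glue to a $C\ell_n/\rho$-Lipschitz map $\Psi$ of the flat torus. Choose $n\ge2$ with $C\ell_n/\rho\le\lambda^n$.

The map $\psi=\phi^{-n}\circ\Psi$ is Lipschitz and sends each square into itself. Put $F_i=\phi\circ\psi$ if $n\mid i$, and $F_i=\phi$ otherwise. For small $\rho$, each $F_i$ is within $\epsilon$ of $\phi$, and one full period composes to $\Psi$. The compositions $F_i^{(m)}=F_{i+m-1}\circ\dots\circ F_i$ are therefore $C'\lambda^m$-Lipschitz in the ambient Euclidean metric, with $C'$ independent of $i$ and $m$.

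**Step 2: Choose latent coordinates.** Take $M\ge1$ with $C'\lambda^M\le\hat L^M$, and define
$$E_i(s)=\big(\hat L^{-m}F_i^{(m)}(s)\big)_{m=0}^{M-1},\qquad i\in\mathbb Z/n\mathbb Z .$$
Then
$$\|E_{i+1}(F_is)-E_{i+1}(F_is')\|^2=\hat L^2\sum_{m=1}^{M}\hat L^{-2m}\|F_i^{(m)}s-F_i^{(m)}s'\|^2\le\hat L^2\|E_i(s)-E_i(s')\|^2,$$
because the term with $m=M$ is at most $\|s-s'\|^2$.

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$, indexed modulo $n$, and set
$$\mathcal G\big(E_i(s),Re_i\big)=\big(E_{i+1}(F_is),Re_{i+1}\big).$$
This map is $\hat L$-Lipschitz on pairs of points with the same index. For a pair with different indices, the squared distance is at least $2R^2$, while that of the images is at most $2R^2+C$. Since $\hat L>1$, the Lipschitz bound also holds for these pairs when $R$ is large.

Kirszbraun's theorem extends $\mathcal G$ to an $\hat L$-Lipschitz map of the whole Euclidean space. Let $\mathcal E(s)=(E_0(s),Re_0)$, and let $\mathcal D$ project onto the block $m=0$. The decoded states are $F_0^{(i)}(s)$, which form an $\epsilon$-pseudo-orbit starting at $s$. ∎
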